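# Undirected Postman Problems with Zigzagging Option: The Price of a Fixed Zigzag Plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

In postman problems with zigzagging option, the service mode of each street is optimized together with the tour. We ask what is lost if the modes are fixed once, while the street sides that receive mail change from day to day. We assume that costs are positive and the same on all days, and that no service traversal of a street is cheaper than deadheading it. In both the Chinese and the rural case, the worst possible loss is a factor of exactly $\sqrt2$ on the worst day and exactly $(1+\sqrt2)/2$ over a planning horizon. For the Chinese case, we show that the multi-day version of Irnich's generalized blossom model has integrality gap exactly $6/5$, and we give a rounding algorithm with this guarantee. Finding the best fixed plan is NP-hard for two days. For an unrestricted number of days, it is NP-hard to approximate within any factor below $14/13$.

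*Key words:* postman problems, zigzagging, a priori optimization, integrality gap, approximation algorithms

## 1 Introduction

A street with houses on both sides can be serviced by two traversals, one per side, or sometimes by a single zigzag traversal. Irnich (2005) brought this choice into arc routing. Irnich (2008) studied the undirected Chinese and rural postman problems with zigzagging option (UCPPZ and URPPZ). He reduced the UCPPZ to a T-join problem and gave a model with one binary variable for each zigzag decision.

In that model, the zigzag decisions are as easy to revise as the route. However, they also determine whether the letters for the two sides of a street are sorted into one sequence or two. One may therefore wish to keep them fixed and to adapt only the route to the mail of the day. This paper determines what such a restriction can cost.

A *network* is a connected undirected graph $G=(V,E)$, possibly with parallel edges, with a set $Z\subseteq E$ of streets on which zigzagging is allowed. Street $e$ has cost $c^0_e$ for deadheading, costs $c^1_e,c^2_e$ for servicing its two sides, and, if $e\in Z$, cost $c^3_e$ for zigzag service. Throughout the paper we assume

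$$0<c^0_e\le c^j_e\qquad\text{for every service cost } c^j_e. \tag{1}$$

A *day* $\omega$ is a set of street sides that receive mail. Let $E^1_\omega$ be the streets with mail on exactly one side. The streets with mail on both sides are divided into $E^3_\omega\subseteq Z$ and $E^2_\omega\subseteq E\setminus Z$. The day is *Chinese* if the streets with mail form a connected subgraph, and *rural* otherwise.

A *plan* is a set $P\subseteq Z$. A tour for day $\omega$ is a closed walk that provides all services. It *follows* $P$ if it zigzags exactly the streets of $P\cap E^3_\omega$. We write $f_\omega(P)$ for the least cost of such a tour. Thus $f^*_\omega=\min_P f_\omega(P)$ is the UCPPZ or URPPZ optimum of the day. A *horizon* is a finite list of days with frequencies $\lambda_\omega>0$, and the *total cost* of a plan is $f(P)=\sum_\omega\lambda_\omega f_\omega(P)$.

Our results are of two kinds. The first concerns the price of fixing a plan, and holds for Chinese and rural days.

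- A rule that looks at each street separately gives a plan with $f_\omega(P)\le\sqrt2\,f^*_\omega$ on every possible day (Theorem 1).
- Every horizon has a plan with $f(P)\le\frac{1+\sqrt2}{2}\sum_\omega\lambda_\omega f^*_\omega$ (Theorem 2).
- Neither constant can be improved. With $k$ stored plans, one gets within $2^{3-k}$ of the second constant on every day. Beating it by a fixed amount can require exponentially many plans (Theorem 3).

The second concerns computing a plan for a given horizon of Chinese days.

- Irnich's model, with the zigzag variables shared by all days, has integrality gap exactly $6/5$ and yields a $6/5$-approximation (Theorem 4).
- The problem is NP-hard for two days, and for an unrestricted number of days it is NP-hard to approximate below $14/13$ (Theorem 5).

To our knowledge, fixed zigzag plans have not been analyzed before. The closest work is Irnich (2008), whose Proposition 2 describes the routing problem left on a single day once the plan is known. Nossack *et al.* (2017) restrict zigzagging to certain times within one tour. Fixing part of a solution across days is the theme of a priori routing (Jaillet, 1988) and consistent vehicle routing (Groër *et al.*, 2009), where the visiting order or the driver is fixed. Storing $k$ solutions is known as finite adaptability (Bertsimas and Caramanis, 2010). Our upper bounds balance two complementary constructions, a technique familiar from Frederickson (1979) and Goemans and Williamson (1994).

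Section 2 describes two ways of adapting a tour to a plan, and Section 3 uses them to determine the price of a fixed plan. Section 4 states the multi-day model, whose integrality gap is found in Section 5. Section 6 contains the hardness results, and Section 7 concludes.

## 2 Zigzag Plans and the Repair of Tours

We abbreviate $\ell_e=c^0_e$ and $\ell(F)=\sum_{e\in F}\ell_e$. For $e\in Z$, let

$$a_e=c^1_e+c^2_e,\qquad b_e=c^3_e,\qquad u_e=\frac{b_e+\ell_e-a_e}{\ell_e}.$$

The number $u_e$ is the extra cost, per unit of length, of zigzagging the street and walking back instead of servicing its sides separately. Assumption (1) gives

$$a_e\ge2\ell_e,\qquad b_e\ge\ell_e,\qquad b_e=a_e+(u_e-1)\ell_e\ge(1+u_e)\ell_e. \tag{2}$$

Let $\sigma_e(P)$ be $b_e$ if $e\in P$ and $a_e$ otherwise. The *threshold plans* are the sets $P(\theta)=\{e\in Z:u_e\le\theta\}$. There are at most $|Z|+1$ of them.

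Fix a day $\omega$ and an optimal tour for it. Let $Q\subseteq E^3_\omega$ be the streets that this tour zigzags, and let $R$ be its cost apart from the service of $E^3_\omega$. Then

$$f^*_\omega=R+\sum_{e\in E^3_\omega}\sigma_e(Q). \tag{3}$$

**Proposition 1** *Every plan $P$ satisfies*

$$f_\omega(P)\le R+\sum_{e\in E^3_\omega}\sigma_e(P)+\ell\big((P\triangle Q)\cap E^3_\omega\big), \tag{4a}$$

$$f_\omega(P)\le 2R+\sum_{e\in E^3_\omega}\sigma_e(P)+\ell\big(P\cap E^3_\omega\big). \tag{4b}$$

**Proof:** View the optimal tour as a multiset of traversals, and change the service modes to those of $P$. The set of streets used stays the same, so it remains connected. We only have to restore even degrees.

For (4a), add one deadheading to each street whose mode has changed. The number of traversals of every street then has its original parity.

For (4b), duplicate every deadheading and add one deadheading to each street of $E^1_\omega\cup(P\cap E^3_\omega)$. Every street is then traversed an even number of times. By (1), the added cost is at most $R+\ell(P\cap E^3_\omega)$. $\diamond$

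The lower bounds of Section 3 all come from one example.

**Example 1** Two nodes are joined by streets $e\in Z$ and $e'\notin Z$. All costs are 1, except for $c^3_e=2\sqrt2-1$. On day 1, both sides of $e$ receive mail. On day 2, one side of $e'$ receives mail as well. A deadheading is needed exactly when the number of service traversals is odd, which gives the following costs.

| | day 1 | day 2 |
|---|---|---|
| sides of $e$ serviced separately | $2$ | $4$ |
| $e$ zigzagged | $2\sqrt2$ | $2\sqrt2$ |

Rational data come arbitrarily close to these values. The example also shows why an assumption such as (1) is needed. If all service costs are set to 0, both daily optima vanish, but every plan has cost 1 on one of the days.

## 3 The Price of a Fixed Plan

### 3.1 The Worst Day

**Theorem 1** *The plan that zigzags $e\in Z$ exactly if $c^3_e\le c^1_e+c^2_e-(3-2\sqrt2)\,c^0_e$ costs at most $\sqrt2\,f^*_\omega$ on every day $\omega$. No smaller factor can be guaranteed, even for two Chinese days known in advance.*

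**Proof:** Let $\gamma=\sqrt2-1$, so that $\gamma^2=1-2\gamma$ and the plan is $P=P(2\gamma)$. Add $1-\gamma$ times (4a) to $\gamma$ times (4b). The coefficient of $R$ is $1+\gamma$. By (3), it suffices to show that each $e\in E^3_\omega$ contributes at most $(1+\gamma)\sigma_e(Q)$. We drop the index $e$ and use (2).

Case 1: $e\notin P\cup Q$. The contribution is $a$.

Case 2: $e\in P\cap Q$. The contribution is $b+\gamma\ell\le(1+\gamma)b$.

Case 3: $e\in P\setminus Q$. The contribution is $b+\ell=a+u\ell\le a+2\gamma\ell\le(1+\gamma)a$.

Case 4: $e\in Q\setminus P$. The contribution is $a+(1-\gamma)\ell=b+(2-u-\gamma)\ell$. Since $u>2\gamma$,

$$2-u-\gamma<2-3\gamma=\gamma(1+2\gamma)<\gamma(1+u).$$

Hence the contribution is at most $(1+\gamma)b$.

In Example 1, each of the two plans costs $\sqrt2$ times the optimum on one of the days. $\diamond$

### 3.2 A Planning Horizon

Put $r=(\sqrt2-1)/2$ and $\rho=1+r=(1+\sqrt2)/2$, and note that $4r(1+r)=1$. We now apply the two repairs to different plans.

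**Proposition 2** *Let $\eta\ge0$. Let $\mathbf P$ be a random plan that always contains $P(0)$, and that contains each $e\in Z\setminus P(0)$ with probability $p_e/(1-r)$, where*

$$p_eu_e\le2r\qquad\text{and}\qquad(1-p_e)(2-u_e)\le r(2+u_e)+\eta. \tag{5}$$

*Then every day $\omega$ satisfies*

$$r\,f_\omega(P(0))+(1-r)\,\mathbb E f_\omega(\mathbf P)\le(\rho+\eta)f^*_\omega .$$

**Proof:** Apply (4b) to $P(0)$ and (4a) to $\mathbf P$. The coefficient of $R$ is $2r+(1-r)=\rho$. Consider the contribution of a street $e\in E^3_\omega$.

Case 1: $u\le0$. Both plans zigzag $e$. If $e\in Q$, the contribution is $b+r\ell\le\rho b$. Otherwise it is $b+\ell\le a$.

Case 2: $u>0$ and $e\notin Q$. The contribution is

$$(1-p)a+p(b+\ell)=a+pu\ell\le a+2r\ell\le\rho a.$$

Case 3: $u>0$ and $e\in Q$. Since $a+\ell-b=(2-u)\ell$, the contribution is

$$ra+pb+(1-r-p)(a+\ell)=b+\big((1-p)(2-u)-r\big)\ell.$$

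By (5) and (2), this is at most $b+\big(r(1+u)+\eta\big)\ell\le(\rho+\eta)b$.

Summing the contributions and using (3) proves the claim. $\diamond$

**Proposition 3** *For $u_e>0$, the value $p_e=\min\{1-r,\ 2r/u_e\}$ satisfies (5) with $\eta=0$.*

**Proof:** The first inequality is immediate, and so is the second if $p=1-r$. If $p=2r/u$, multiplying the second inequality by $u$ turns it into

$$(1+r)u^2-2u+4r\ge0.$$

This holds for all $u$, because the discriminant $4-16r(1+r)$ is zero. $\diamond$

**Theorem 2** *For every horizon, some threshold plan $P$ satisfies*

$$f(P)\le\frac{1+\sqrt2}{2}\sum_\omega\lambda_\omega f^*_\omega .$$

*No smaller factor can be guaranteed, even with arbitrary plans and only two Chinese days.*

**Proof:** Let $\Theta$ be a positive random number with

$$\Pr[\Theta\ge u]=\min\Big\{1,\ \frac{2r}{(1-r)u}\Big\}\qquad(u>0).$$

By Proposition 3, the plan $\mathbf P=P(\Theta)$ meets the conditions of Proposition 2 with $\eta=0$. Multiply the resulting inequalities by $\lambda_\omega$ and add them. A weighted average of the total costs of threshold plans is then at most $\rho\sum_\omega\lambda_\omega f^*_\omega$, so one of these plans has the required cost.

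In Example 1, take $\lambda_1=\sqrt2$ and $\lambda_2=1$. The weighted daily optima sum to $4\sqrt2$. Both plans have total cost $4+2\sqrt2=\rho\cdot4\sqrt2$. $\diamond$

### 3.3 Several Plans

Suppose that $k$ plans are stored, and that the best one is chosen after the mail of the day is known.

**Theorem 3** *Let $k\ge2$.*

*(a) Every network has $k$ plans such that, on every day $\omega$, one of them costs at most $(\rho+2^{3-k})f^*_\omega$.*

*(b) For every $m\ge1$, there is a network with $|Z|=m$ in which, for any $k$ plans, some Chinese day $\omega$ makes all of them cost at least $\big(\rho-\frac12\sqrt{(\ln k)/m}\big)f^*_\omega$.*

**Proof:** (a) Let $N=2^{k-1}-1$. If $0<u_e<2$, put $n_e=\lfloor Np_e/(1-r)\rfloor$ with $p_e$ from Proposition 3. If $u_e\ge2$, put $n_e=0$. For $j=0,\dots,k-2$, let $P_j$ consist of $P(0)$ and the streets for which $2^j$ occurs in the binary expansion of $n_e$.

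Choose $\mathbf P=P_j$ with probability $2^j/N$. A street $e\notin P(0)$ then lies in $\mathbf P$ with probability $p'_e/(1-r)$, where $p'_e=(1-r)n_e/N$. For $0<u_e<2$ we have $p_e-1/N\le p'_e\le p_e$, and for $u_e\ge2$ we have $p'_e=0$. In both cases, $p'_e$ satisfies (5) with $\eta=2/N\le2^{3-k}$. By Proposition 2, the plans $P(0),P_0,\dots,P_{k-2}$ have the required property.

(b) Glue $m$ copies of Example 1 together at one node. Tour costs add over the copies. Give each copy, independently, the mail of day 1 with probability $2-\sqrt2$ and the mail of day 2 otherwise. The resulting day $\omega$ is Chinese, and $f^*_\omega\ge2m$.

For a fixed plan $P$, the quantity $f_\omega(P)-\rho f^*_\omega$ is a sum of $m$ independent terms. A zigzagged copy contributes $\sqrt2-1$ on day 1 and $\sqrt2-2$ on day 2. Any other copy contributes the negatives of these values. Each term therefore has mean 0 and a range of length 1.

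By the inequality of Hoeffding (1963), the sum is at most $-t$ with probability at most $\exp(-2t^2/m)$. For $t=\sqrt{m\ln k}$, this bound is $k^{-2}<1/k$. Hence some day satisfies $f_\omega(P)>\rho f^*_\omega-t$ for all $k$ plans. Dividing by $f^*_\omega\ge2m$ gives the claim. $\diamond$

## 4 A Model for the Multi-Day UCPPZ

From now on, all days are Chinese, the horizon is given explicitly, and the data are rational. The *multi-day UCPPZ* asks for a plan that minimizes $f(P)$.

Let $s_\omega$ be the service cost of $E^1_\omega\cup E^2_\omega$. Let $T_\omega(P)$ be the set of odd-degree nodes of the edge set $E^1_\omega\cup(P\cap E^3_\omega)$. Since the day is Chinese, $f_\omega(P)$ is the service cost plus the length of a shortest $T_\omega(P)$-join. It can thus be computed in polynomial time.

We use the following theorem of Edmonds and Johnson (1973), in which $\delta(S)$ is the set of edges leaving $S\subseteq V$. For non-negative lengths $\ell$ and a node set $T$ of even size, a shortest $T$-join has length

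$$\min\{\ell^\top w:\ w\ge0,\ \ w(\delta(S))\ge1\text{ whenever }|S\cap T|\text{ is odd}\}. \tag{6}$$

Now take one copy of the LP relaxation of Irnich's model for each day, and let all copies share the zigzag variables. We write the model in terms of the deadheadings $x^\omega_e$ and the zigzag indicators $q_e$, which are $1-y_e$ in his notation:

$$\min\ \sum_\omega\lambda_\omega\Big(s_\omega+\sum_{e\in E^3_\omega}\big((1-q_e)a_e+q_eb_e\big)+\ell^\top x^\omega\Big) \tag{7a}$$

$$\text{s.t.}\quad x^\omega(\delta(S))+\sum_{e\in F}q_e+\sum_{e\in(\delta(S)\cap E^3_\omega)\setminus F}(1-q_e)\ge1, \tag{7b}$$

$$x^\omega\ge0,\qquad 0\le q\le1. \tag{7c}$$

The generalized blossom inequalities (7b) range over all days $\omega$, all $S\subseteq V$, and all $F\subseteq\delta(S)\cap E^3_\omega$ for which $|\delta(S)\cap(E^1_\omega\cup E^3_\omega)|+|F|$ is odd. Let $z^{LP}$ be the optimal value of (7), and let $z^*=\min_Pf(P)$.

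**Proposition 4** *We have $z^{LP}\le z^*$, and (7) can be solved in polynomial time.*

**Proof:** Let $q$ be the incidence vector of a plan $P$, and let $x^\omega$ count the deadheadings of a best tour that follows $P$. Then (7a) equals $f(P)$, and the left-hand side of (7b) is a non-negative integer. If it were 0, the cut would contain no deadheading and $F$ would equal $(\delta(S)\cap E^3_\omega)\setminus P$. The tour would then cross the cut an odd number of times, which is impossible.

For each day, (7b) can be separated in polynomial time (Letchford *et al.*, 2004; Irnich, 2008, Section 6). The ellipsoid method therefore solves (7) in polynomial time (Grötschel *et al.*, 1981). $\diamond$

## 5 Rounding and the Integrality Gap

Threshold plans alone do not give a $6/5$-approximation. To see this, glue two copies of Example 1 at a node. Let day 1 concern only the first copy and day 2 only the second, with the frequencies used in Theorem 2. One plan is optimal on both days, whereas every threshold plan treats the copies alike and loses the factor $\rho$.

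We therefore derive a plan from a solution of (7). Define

$$\varphi(v)=\begin{cases}3v/2&\text{for }0\le v\le1/3,\\ 1/2&\text{for }1/3\le v\le2/3,\\ (3v-1)/2&\text{for }2/3\le v\le1.\end{cases}$$

Note that $\varphi(1-v)=1-\varphi(v)$. This is a mixed-integer rounding function (Nemhauser and Wolsey, 1990), which we apply to the values of the variables instead of their coefficients.

**Proposition 5** *If $\xi\ge0$, $v_1,\dots,v_n\in[0,1]$ and $\xi+\sum_iv_i\ge1$, then $\frac32\xi+\sum_i\varphi(v_i)\ge1$.*

**Proof:** If two of the $v_i$ are at least $1/3$, they alone contribute at least 1. Otherwise $\varphi(v_i)=\frac32v_i$ holds with at most one exception, and the exception satisfies $\varphi(v_i)\ge\frac32v_i-\frac12$. The sum is then at least $\frac32-\frac12=1$. $\diamond$

Given a feasible solution $(x,q)$ of (7), define the plan

$$\hat P=\{e\in Z:\ b_e+\ell_e\varphi(1-q_e)\le a_e+\ell_e\varphi(q_e)\}.$$

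The rounding algorithm solves (7) and returns the better of $P(0)$ and $\hat P$. For its analysis, put

$$g_e=\min\{a_e,\ b_e+\ell_e\},\qquad h_e=\min\{a_e+\ell_e\varphi(q_e),\ b_e+\ell_e\varphi(1-q_e)\}.$$

**Proposition 6** *Every day $\omega$ of the horizon satisfies*

$$f_\omega(P(0))\le2s_\omega+\sum_{e\in E^3_\omega}g_e\qquad\text{and}\qquad f_\omega(\hat P)\le s_\omega+\tfrac32\,\ell^\top x^\omega+\sum_{e\in E^3_\omega}h_e.$$

**Proof:** The set $E^1_\omega\cup(P(0)\cap E^3_\omega)$ is itself a $T_\omega(P(0))$-join. We have $\ell(E^1_\omega)\le s_\omega$ by (1), and $e\in P(0)$ holds exactly if $b_e+\ell_e\le a_e$. This gives the first bound.

For the second bound, define $v_e=1-q_e$ on $E^3_\omega\cap\hat P$, $v_e=q_e$ on $E^3_\omega\setminus\hat P$, and $v_e=0$ on all other streets. Let $|S\cap T_\omega(\hat P)|$ be odd. Then $F=(\delta(S)\cap E^3_\omega)\setminus\hat P$ meets the parity condition of (7b), and that inequality reads

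$$x^\omega(\delta(S))+v(\delta(S))\ge1.$$

By Proposition 5, the vector $w_e=\frac32x^\omega_e+\varphi(v_e)$ is feasible in (6) for $T=T_\omega(\hat P)$. Deadheading therefore costs at most $\ell^\top w$. The bound follows, since $\sigma_e(\hat P)+\ell_e\varphi(v_e)=h_e$ for all $e\in E^3_\omega$. $\diamond$

**Proposition 7** *Every $e\in Z$ satisfies $g_e+4h_e\le6\big((1-q_e)a_e+q_eb_e\big)$.*

**Proof:** We drop the index $e$ and bound each minimum by a convex combination of its two terms.

Case 1: $q\le2/3$. Put $t=3q/2\in[0,1]$. Then

$$h\le(1-t)a+tb+\mu\ell,\qquad\text{where }\mu=(1-t)\varphi(q)+t\,\varphi(1-q).$$

For $q\le1/3$ we have $\mu=2t(1-t)\le\frac12$, and for $1/3\le q\le2/3$ we have $\mu=\frac12$. Using $g\le a$ and $2\ell\le a$, we get

$$g+4h\le a+(4-6q)a+6qb+2\ell\le6(1-q)a+6qb.$$

Case 2: $q\ge2/3$. From $\ell\le b$ and $2\ell\le a$ we get

$$g\le(3-3q)a+(3q-2)(b+\ell)\le3(1-q)a+(6q-4)b,$$

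$$4h\le4b+6(1-q)\ell\le4b+3(1-q)a.$$

Adding these two inequalities gives the claim. $\diamond$

**Theorem 4** *For the multi-day UCPPZ, the rounding algorithm finds a plan of total cost at most $\frac65z^{LP}$ in polynomial time. The supremum of $z^*/z^{LP}$ over all instances is exactly $6/5$.*

**Proof:** By Propositions 6 and 7, every day satisfies

$$\tfrac15f_\omega(P(0))+\tfrac45f_\omega(\hat P)\le\tfrac65\Big(s_\omega+\sum_{e\in E^3_\omega}\big((1-q_e)a_e+q_eb_e\big)+\ell^\top x^\omega\Big).$$

Summing with weights $\lambda_\omega$ shows that the better of the two plans costs at most $\frac65z^{LP}$. The running time is polynomial by Proposition 4.

For the lower bound, arrange $n\ge3$ nodes in a ring. Join the $i$-th pair of consecutive nodes by streets $e_i\in Z$ and $e'_i\notin Z$. Zigzag service costs 2, and all other costs are 1. For each $I\subseteq\{1,\dots,n\}$ there is a day of frequency $2^{-n}$. On this day, both sides of every $e_i$ receive mail, and so does one side of $e'_i$ for each $i\in I$. The service cost is $2n+|I|$ under every plan, and its average is $5n/2$.

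Every non-empty cut contains at least two of the streets $e_i$. Hence $q\equiv\frac12$ and $x\equiv0$ satisfy (7b), so that $z^{LP}\le5n/2$.

Now fix a plan and identify it with a set $P$ of indices. The number of service traversals at position $i$ is odd exactly if $i\in P\triangle I$. A closed walk crosses all positions of the ring with the same parity. It therefore needs at least $\min\{B,n-B\}$ deadheadings, where $B=|P\triangle I|$. For uniformly random $I$, the variable $B$ has mean $n/2$ and variance $n/4$. Thus

$$\mathbb E\min\{B,n-B\}=\frac n2-\mathbb E\Big|B-\frac n2\Big|\ge\frac n2-\frac{\sqrt n}2.$$

It follows that $z^*\ge3n-\sqrt n/2$ and $z^*/z^{LP}\ge\frac65-\frac1{5\sqrt n}$. $\diamond$

## 6 Complexity of the Multi-Day UCPPZ

A single Chinese day can be solved in polynomial time (Irnich, 2008). To show that this does not extend to several days, we use two known results.

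The first is the NP-completeness of three-dimensional matching (Karp, 1972). The second is due to Håstad (2001) and concerns systems of linear equations modulo 2 with three variables per equation. For every $\varepsilon>0$, it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ of the equations can be satisfied from systems in which at most a fraction $\frac12+\varepsilon$ can.

**Theorem 5** *The following statements hold even if all costs lie in $\{1,2\}$ and all frequencies are 1.*

*(a) The multi-day UCPPZ with two days is NP-hard.*

*(b) If the number of days is part of the input, approximating the multi-day UCPPZ within any constant factor below $14/13$ is NP-hard, even on two nodes joined by parallel streets.*

**Proof:** In both constructions, $c^1_e=c^2_e=c^0_e$ for every street, and the streets of $Z$ have $c^0_e=1$ and $c^3_e=2$. The service costs therefore do not depend on the plan.

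(a) Consider an instance of three-dimensional matching with disjoint ground sets $X_1,X_2,X_3$ of size $n$. Let $X_4$ be a new copy of $X_3$, and extend each triple by the copy of its third element to a tuple $t=(t_1,t_2,t_3,t_4)$.

The network has a node for each element, two nodes $\alpha_t,\beta_t$ for each tuple, and a hub. Streets of length 1 join $\alpha_t$ to $t_1$ and $t_3$, and $\beta_t$ to $t_2$ and $t_4$. Streets of length 2 join the hub to all elements. The set $Z$ consists of the further streets $\{\alpha_t,\beta_t\}$, so a plan is a set of tuples.

On day 1, the streets from the hub to $X_1\cup X_2$ have mail on one side, and all other streets have mail on both sides. Day 2 is defined likewise with $X_3\cup X_4$. Both days are Chinese.

On day 1, the odd nodes under a plan $P$ are the elements of $X_1\cup X_2$ and the nodes $\alpha_t,\beta_t$ with $t\in P$. No two elements are adjacent, so deadheading costs at least $2n$. Equality requires exactly one street of length 1 at each element of $X_1\cup X_2$, and no other deadheading. Each of $\alpha_t,\beta_t$ has exactly one neighbor in $X_1\cup X_2$. These streets must therefore be $\{\alpha_t,t_1\}$ and $\{\beta_t,t_2\}$ for $t\in P$.

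Hence deadheading costs $2n$ on day 1 if and only if $P$ covers each element of $X_1\cup X_2$ exactly once. The same argument applies to day 2 and $X_3\cup X_4$. A total deadheading cost of $4n$ is thus attainable if and only if a perfect three-dimensional matching exists.

(b) Take a system of $m$ equations, and let $\pi$ be the fraction with right-hand side 1. Complementing all variables flips all right-hand sides, so we may assume $\pi\le\frac12$.

Join two nodes by one street of $Z$ for each variable and by one further street $e'\notin Z$ of length 1. Each equation defines a day. Its three variable streets have mail on both sides, and $e'$ has mail on one side if the right-hand side is 1.

Read a plan as the assignment that gives value 1 to the zigzagged streets. The number of service traversals on a day is even exactly if its equation is satisfied. Otherwise, one deadheading is needed. A plan that violates a fraction $\nu$ of the equations therefore has total cost $(6+\pi+\nu)m$. The optima in Håstad's two cases differ by a factor of at least

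$$\frac{6+\pi+\frac12-\varepsilon}{6+\pi+\varepsilon}\ge\frac{7-\varepsilon}{\frac{13}2+\varepsilon}\qquad(\varepsilon<\tfrac14),$$

which tends to $14/13$ as $\varepsilon\to0$. $\diamond$

## 7 Conclusions

Under assumption (1), zigzag decisions can be separated from daily routing at a bounded price. One may zigzag a street exactly if this saves at least $3-2\sqrt2\approx0.17$ times its deadheading cost. This rule needs no information about the mail or the rest of the network, and its worst-day factor of $\sqrt2$ is the best possible. Tuning the threshold to a horizon reduces the factor for the total cost to $(1+\sqrt2)/2$, which is again the best possible. For Chinese days, the generalized blossom inequalities bound the cost of the best fixed plan within a worst-case factor of exactly $6/5$.

Two questions remain open. The first is the exact approximability of the multi-day UCPPZ, which lies between $14/13$ and $6/5$ unless P = NP. By Theorem 4, an improvement of the upper bound cannot be measured against $z^{LP}$ alone. The second is the integrality gap of multi-day models for rural days, where the deadheadings must also connect the tour and Proposition 6 no longer applies.
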